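# Computing a Global Celis-Dennis-Tapia Step with Logarithmically Many Eigenvalue Computations, on Average over the Radii

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the global minimization of a quadratic function of $n$ variables subject to a fixed number $k$ of quadratic inequalities, one of which defines a ball. The Celis-Dennis-Tapia problem with an indefinite Hessian is a case with $k=2$. For normalized data, our algorithm meets the optimal value and the constraints to within $\varepsilon$, or proves infeasibility. It is correct for every right-hand side, and its cost is bounded on average. If the quadratics are fixed arbitrarily and the right-hand side, including the squared radius of the ball, has a density bounded by $\rho$, then the algorithm approximates the $k+1$ lowest eigenpairs of a matrix of order $n+2$ an expected $O(\rho\log(1/\varepsilon))$ times. It then solves one problem in the span of the computed vectors. A randomized Lanczos implementation uses an expected $O(\rho\,\varepsilon^{-1/2}\log^{3/2}(n/\varepsilon))$ Hessian-vector products. The constants depend only on $k$. No strong duality, constraint qualification or eigenvalue separation is assumed.

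**Keywords:** Trust-region algorithms, CDT problem, non-convex quadratic constraints, smoothed analysis, eigenvalue computations.

**Abbreviated Title:** The average cost of a global CDT step.

## 1 Introduction

The Celis-Dennis-Tapia (CDT) problem is

$$\text{minimize}\quad q(d)\equiv g^Td+\tfrac12d^TBd,\quad d\in\mathbf R^n \tag{1.1}$$

$$\text{subject to}\quad \|d\|\le\delta \tag{1.2}$$

$$\text{and}\quad \|A^Td+h\|\le\theta. \tag{1.3}$$

Here $B$ is symmetric, $A\in\mathbf R^{n\times m}$, and the norms are Euclidean. The problem defines the step of the trust-region method of Celis, Dennis and Tapia [14] for equality constrained optimization. In that method $B$ represents the Hessian of a Lagrangian, so it may well be indefinite.

For positive definite $B$, Zhang [29] reduced the problem to a monotone equation in one multiplier. Each evaluation is an ordinary trust-region subproblem, and a few matrix factorizations sufficed in his experiments. He also explained why the reduction does not extend to general $B$. It keeps the Hessian of the Lagrangian positive definite, whereas Yuan [28] had shown that this matrix can be indefinite at a global solution. We ask whether a short search over the multipliers, with one standard matrix computation per trial, can nevertheless produce a global solution.

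Two features of [29] suggest how to pose the question. Zhang observed that, apart from conditioning, the difficulty of an instance is governed mainly by the radii $\delta$ and $\theta$. Also, his stopping tests enforce the radii only to a relative tolerance, so that in effect he solves a problem with nearby radii. We therefore leave the quadratics arbitrary and average over the radii alone.

This averaging does not remove the duality gap. For example, minimize $2d-d^2$ subject to $d^2\le\delta^2$ and $(d-2)^2\le\theta^2$. For all $\delta,\theta\in[1.9,2.1]$ the optimal value is at least $-0.21$. The semidefinite relaxation allows $d=1$ with $d^2$ replaced by $1.9^2$, so the dual value is at most $-1.61$.

Our method applies to the more general problem

$$\text{minimize}\quad q_0(d)\quad\text{subject to}\quad q_i(d)\le b_i,\quad i=1,\dots,k, \tag{1.4}$$

where $q_1(d)=\|d\|^2$ and the other quadratics need not be convex. We say that a problem is *solved to accuracy $\varepsilon$* if either its infeasibility is correctly reported, or a point is returned that exceeds neither a constraint bound nor the optimal value by more than $\varepsilon$. An infeasible problem has optimal value $+\infty$.

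The following general result is Theorem 1.3 of [8]. It rests on the feasibility tests of Barvinok [6] and of Grigoriev and Pasechnik [17].

**Theorem 1.1 (Bienstock)** *A problem with a rational quadratic objective and a fixed number of rational quadratic inequalities, at least one of them strictly convex, can be solved to accuracy $\varepsilon$ in time polynomial in the bit size of the data and in $\log(1/\varepsilon)$.*

The degree of this polynomial in $n$ grows with $k$. For two constraints, Sakaue, Nakatsukasa, Takeda and Iwata [25] use eigenvalue problems of order $O(n^2)$ at a cost of $O(n^6)$, and Consolini and Locatelli [15] give another algebraic method. Ai and Zhang [3] characterize the CDT problems without a duality gap. Stronger convex relaxations are studied in [10, 11], and a block Lanczos projection in [26]. Burer and Ye [12] prove exactness of the relaxation for a class of problems with random matrices and many constraints. For $k=1$, where there is no gap, $\varepsilon^{-1/2}$ Hessian-vector products suffice up to logarithmic factors [13, 19]. We know of no comparable published bound that covers problems with a duality gap.

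To state our results, we normalize (1.4) so that $b\in[0,1]^k$ and, for $i=0,\dots,k$,

$$|q_i(d)|\le1+\|d\|^2\ \text{ for all }d,\qquad 0\le q_i(d)\le1\ \text{ for }\|d\|\le1. \tag{1.5}$$

This is a matter of scaling. First scale $d$ so that $b_1\le 1$. If $i\ne1$ and $|q_i(d)|\le c(1+\|d\|^2)$, replace $q_i$ by $(q_i+2c)/(4c)$. A bound $b_i$ outside $[0,1]$ is then either redundant or impossible to meet.

Let $H$ be symmetric with eigenvalues $\lambda_1(H)\le\lambda_2(H)\le\cdots$. An *eigenvalue call* for $H$ with tolerance $\tau$ returns any orthonormal vectors $v_1,\dots,v_{k+1}$ such that

$$v_j^THv_j\le\lambda_j(H)+\tau,\qquad j=1,\dots,k+1. \tag{1.6}$$

In the next theorem, every matrix $H$ is a linear combination of the Hessians of $q_0,\dots,q_k$, bordered by two rows and columns.

**Theorem 1.2** *Fix $k$ and quadratics satisfying (1.5), and let $0<\varepsilon\le1/2$. The algorithm of this paper solves (1.4) to accuracy $\varepsilon$ for every $b\in[0,1]^k$. Let $T$ be its number of eigenvalue calls, and suppose that $b$ is random with density at most $\rho$. Then the following hold, with $C$ depending only on $k$.*

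1. *$\mathbf E\,T\le C\rho\log(1/\varepsilon)$.*
2. *The work outside the calls consists of at most $CT$ Hessian-vector products, at most $CnT^2$ arithmetic operations, and a computation whose cost is polynomial in $T$ and $\log(1/\varepsilon)$ and independent of $n$.*
3. *If the calls are answered by the randomized block Lanczos method, then for every $b$ the result is correct with probability at least $1-\varepsilon$. The expected total number of Hessian-vector products is at most $C\rho\,\varepsilon^{-1/2}\log^{3/2}(n/\varepsilon)$.*

The count in part 1 has the order of a bisection. By Markov's inequality and part 2, for most right-hand sides the exponent of $n$ in the cost does not depend on $k$. The exponent $1/2$ in part 3 is already necessary for computing an extreme eigenvalue [9].

For the CDT problem we obtain a version in relative terms, with no dependence on the scaling or the conditioning of $A$.

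**Theorem 1.3** *Let $B=B^T$, $A$, $g$ and $h$ be arbitrary. Let $\delta_0,\theta_0>0$, $0<\sigma\le1$ and $0<\varepsilon\le1/2$, and let $\Gamma$ be a positive upper bound on $\delta_0\|g\|+\delta_0^2\|B\|$. Draw $\delta^2/\delta_0^2$ and $\theta^2/\theta_0^2$ independently and uniformly from $[1,1+\sigma]$. Let $q^*$ be the optimal value of (1.1)-(1.3) for these radii. Then the algorithm either correctly reports infeasibility or returns $d$ with*

$$\|d\|\le(1+\varepsilon)\delta,\qquad\|A^Td+h\|\le(1+\varepsilon)\theta,\qquad q(d)\le q^*+\varepsilon\Gamma.$$

*Its expected number of calls, each for three vectors and a matrix of order $n+3$, is at most $C\sigma^{-2}\log(1/\varepsilon)$, where $C$ is an absolute constant.*

Our approach replaces the dual function by the $k+1$ lowest eigenvalues of a matrix pencil, each of which is a difference of convex functions of the multipliers. We cover the multipliers by cells on which these convex functions are nearly affine. A cell is refined only if the first-order conditions could hold in it. A volume estimate shows that, on average, a bounded number of cells pass this test at each scale. A penalty argument then shows that the span of the computed vectors contains a nearly optimal point.

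Several ingredients are borrowed. The probabilistic model is that of smoothed analysis [27], in the bounded-density form of [7]. Our cells are a version of Macbeath regions [22], whose hierarchies are used for approximating convex bodies in [1, 5]. The volume estimate uses the logarithmic Laplace transform in the manner of Klartag [21]. Projection onto accumulated eigenvectors is familiar from eigenvalue optimization [20].

Section 2 moves the problem to a sphere and gives the optimality condition that we use. Section 3 studies the geometry of the multipliers. The algorithm is stated and proved correct in Section 4, and its cost is analyzed in Section 5. Section 6 discusses the limits of the results.

Throughout, $n\ge k$, arithmetic is exact, and $C$ denotes positive constants that depend only on $k$.

## 2 Problem reformulation

Choose a set $J\subset\{1,\dots,k\}$ with one or two elements. Introduce the variable $y=(y_0,x,\zeta)$, where $y_0\in\mathbf R$, $x\in\mathbf R^n$ and $\zeta=(\zeta_i)_{i\in J}$. Setting $\zeta_i=0$ for $i\notin J$, define the quadratic forms

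$$Q_i(y)=y_0^2\,q_i(x/y_0)+\zeta_i^2,\qquad i=0,\dots,k. \tag{2.1}$$

We require the following three conditions.

- (A1) The form $\|y\|^2\equiv y_0^2+\sum_{i\in J}Q_i(y)$ is positive definite.
- (A2) $|Q_i(y)|\le\|y\|^2$ for $i=0,\dots,k$.
- (A3) $b\in[0,1]^k$, and $0\le q_0\le1$ on the feasible set of (1.4).

Under (1.5) they hold with $J=\{1\}$, and $\|y\|$ is the usual norm. In general we choose coordinates in which it is the usual norm. Put $\kappa=(1+\sum_{i\in J}b_i)^{-1}\ge1/3$ and $a=\kappa b$. We denote by $\mathcal S(a)$ the following problem on the unit sphere:

$$\text{minimize}\quad Q_0(y)\quad\text{subject to}\quad Q_i(y)\le a_i,\quad i=1,\dots,k. \tag{2.2}$$

Approximate solutions of $\mathcal S(a)$ are also required to be unit vectors.

**Lemma 2.1** *Let $\varepsilon\le1/2$. Solving $\mathcal S(a)$ to accuracy $\varepsilon/12$ and setting $d=x/y_0$ solves (1.4) to accuracy $\varepsilon$. If $b$ has density at most $\rho$, then $a$ has density at most $3^{k+1}\rho$.*

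**Proof:** Suppose that (1.4) has a solution $d^*$ with value $b_0$, and set $\zeta_i=(b_i-q_i(d^*))^{1/2}$ for $i\in J$. Then $\sqrt\kappa\,(1,d^*,\zeta)$ is a feasible unit vector for $\mathcal S(a)$ with value $\kappa b_0$. In particular, if $\mathcal S(a)$ is infeasible, then so is (1.4).

Let $\eta=\varepsilon/12$ and let $y$ be the returned vector. By (A1), $y_0^2\ge\kappa-2\eta\ge1/4$. Hence

$$q_i(d)\le\frac{\kappa b_i+\eta}{\kappa-2\eta}=b_i+\frac{(1+2b_i)\eta}{\kappa-2\eta}\le b_i+12\eta$$

for $i\ge1$, and also for $i=0$ if (1.4) is feasible. Finally, the map $b\mapsto a$ is injective because $\kappa=1-\sum_{i\in J}a_i$, and its Jacobian determinant is $\kappa^{k+1}$. □

Write $Q_i(y)=y^TM_iy$, so that $\|M_i\|\le1$, and let $Q(y)=(Q_0(y),\dots,Q_k(y))^T$. The matrices $M_i$ do not depend on $b$. Let $\mathbf 1$ be the vector of ones, and define

$$\Pi=\{\mu\in\mathbf R^{k+1}:\mathbf 1^T\mu=1\},\qquad Z=\{z\in\mathbf R^{k+1}:\mathbf 1^Tz=0\},$$

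$$\Delta=\{\mu\in\Pi:\mu\ge0\},\qquad H(\mu)=\sum_{i=0}^k\mu_iM_i.$$

The next lemma takes the place of positive semi-definiteness of the Hessian of the Lagrangian. Index bounds of this kind are well known [2, 4, 28]. We include a proof that needs no constraint qualification.

**Lemma 2.2** *Let $G_0,\dots,G_k$ be symmetric matrices of order $N>k$, and let $w$ be the minimum of $\max_i y^TG_iy$ on the unit sphere. There exist a minimizer $y$ and a point $\nu\in\Delta$ such that $\nu_i=0$ whenever $y^TG_iy<w$, and $y$ is an eigenvector of $\sum_i\nu_iG_i$ for one of its $k+1$ smallest eigenvalues.*

**Proof:** For $p>0$, let $y$ minimize $p^{-1}\log\sum_i\exp(p\,y^TG_iy)$ on the sphere. Let $\nu\in\Delta$ have entries proportional to $\exp(p\,y^TG_iy)$, and put $G=\sum_i\nu_iG_i$. Stationarity gives $Gy=\lambda y$.

It follows that the components of $G_0y,\dots,G_ky$ orthogonal to $y$ are linearly dependent. So the space $W$ of vectors orthogonal to $y$ and to every $G_iy$ has dimension at least $N-k-1$. Along the great circle through $y$ with unit tangent $x\in W$, all the forms have zero derivative at $y$. The second-order condition therefore reads $x^TGx\ge\lambda$. Thus $G-\lambda I$ is positive semi-definite on $W\oplus\mathbf Ry$, which gives $\lambda\le\lambda_{k+1}(G)$.

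Now let $p\to\infty$ along a sequence on which $(y,\nu)$ converges. The smoothed functions converge uniformly to the maximum, so the limit $y$ is a minimizer. The weights of the inactive forms tend to zero, and the relations $Gy=\lambda y$ and $\lambda\le\lambda_{k+1}(G)$ pass to the limit. □

## 3 Geometry of the multipliers

We define the following functions on $\Pi$:

$$f_j(\mu)=-\sum_{l=1}^j\lambda_l(H(\mu)),\quad j=0,\dots,k+1;\qquad \pi(\mu)=4\sum_{i=0}^k\max(0,-\mu_i). \tag{3.1}$$

In particular $f_0=0$. By Fan's principle [16],

$$f_j(\mu)=\max\Big\{-\sum_{l=1}^j\mu^TQ(v_l):\ v_1,\dots,v_j\text{ orthonormal}\Big\}, \tag{3.2}$$

so $f_j$ is convex. The function $\pi$ will account for inactive constraints. Let $r(\mu)=\|\mu\|^2$ for $\|\mu\|\le3$ and $r(\mu)=6\|\mu\|-9$ otherwise, and put

$$F=r+\pi+f_0+f_1+\dots+f_{k+1}. \tag{3.3}$$

All the summands are convex, and $\Lambda=4(k+1)^3$ is a Lipschitz constant for $F$.

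Every affine function on $\Pi$ has the form $\xi\mapsto u^T\xi$ for a unique $u\in\mathbf R^{k+1}$. We call $u$ a *$t$-minorant* of a convex function $f$ at $\mu$ if

$$u^T\xi\le f(\xi)\ \text{ for all }\xi\in\Pi,\qquad u^T\mu\ge f(\mu)-t.$$

A $0$-minorant is a supporting affine function. For $\mu\in\Pi$ and $t>0$, let

$$D_\mu(z)=F(\mu+z)+F(\mu-z)-2F(\mu),\qquad K_t(\mu)=\{z\in Z:D_\mu(z)\le t\}. \tag{3.4}$$

The set $K_t(\mu)$ is closed, convex and symmetric about the origin.

**Lemma 3.1** *Let $0<t\le1$ and $K=K_t(\mu)$.*

1. *We have $\frac12K\subset K_{t/2}(\mu)\subset K$. The set $K$ contains the ball of radius $t/(2\Lambda)$ in $Z$. If $\|\mu\|\le2$, it lies in the ball of radius $\sqrt t$.*
2. *If $\nu\in\mu+\frac18K$, then $\frac14K\subset K_t(\nu)\subset4K$.*
3. *Let $f$ be a summand in (3.3), and let $u$ be a $t$-minorant of $f$ at $\mu$. Then*

$$0\le f(\xi)-u^T\xi\le3t\quad\text{for }\xi\in\mu+K. \tag{3.5}$$

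4. *If, in addition, $u'$ is a $t'$-minorant of $f$ at some $\nu\in\mu+\frac18K$, then*

$$|(u'-u)^T\xi|\le6t+3t'\quad\text{for }\xi\in\mu+K. \tag{3.6}$$

**Proof:** The function $D_\mu$ is convex, vanishes at $0$, and is at most $2\Lambda\|z\|$. If $\|\mu\|\le2$ and $\|z\|=\sqrt t$, the summand $r$ alone contributes $2t$ to $D_\mu(z)$. These facts give part 1.

For part 2, subtract from $F$ a supporting affine function at $\mu$. This does not change (3.4), and it makes $0\le F\le t$ on $\mu+K$. If $z,x\in\frac12K$, then $D_{\mu+z}(x)\le2t$. Hence $\frac14K\subset K_t(\mu+z)$ whenever $z\in\frac12K$. If $z\in\frac18K$, it follows that $-z\in\frac12K_t(\mu+z)$. Exchanging the two points then gives $\frac14K_t(\mu+z)\subset K$.

The second difference of a summand is at most $D_\mu$. So for $z\in K$, the values of the non-negative function $f(\xi)-u^T\xi$ at $\mu+z$ and $\mu-z$ add up to at most $t+2t$. This proves (3.5).

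Finally, the affine function $e(\xi)=(u'-u)^T\xi$ is at most $3t$ on $\mu+K$, and $e(\nu)\ge-t'$. For $\xi\in\mu+K$, the point $\xi'=(3\nu-\xi)/2$ also lies in $\mu+K$. Therefore $e(\xi)=3e(\nu)-2e(\xi')\ge-3t'-6t$. □

The next estimate is the source of the average bound. We write $K^\circ$ for the polar of $K$ in $Z$, and $|\cdot|$ for the volume of a set in its own dimension.

**Lemma 3.2** *For $0<t\le1$,*

$$\int_{\mu\in\Pi,\ \|\mu\|\le2}\frac{t^k\,|K_t(\mu)^\circ|}{|K_t(\mu)|}\,d\mu\le C. \tag{3.7}$$

**Proof:** Identify $\Pi$ isometrically with $\mathbf R^k$, and let $F^*$ be the convex conjugate of $F$. Its domain lies in the ball of radius $\Lambda$. Fix $\mu$ in the region of integration, write $K=K_t(\mu)$, and define

$$G(p)=F^*(p)+F(\mu)-\mu^Tp,\qquad Y=\{p:G(p)\le t\}.$$

The function $G$ is convex and non-negative, and it vanishes at any subgradient $p_0$ of $F$ at $\mu$. The set $Y$ is compact and convex.

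We first show that $Y-Y\supset\frac t2K^\circ$. Let $z$ be a boundary point of $K$, so that $D_\mu(z)=t$. After changing the sign of $z$ if necessary,

$$c_0\equiv F(\mu+z)-F(\mu)-p_0^Tz\ge t/2.$$

Take a subgradient $p_1$ at $\mu+z$, and let $c_1=(p_1-p_0)^Tz$. Then $G(p_1)=c_1-c_0$, so $c_1\ge c_0\ge t/2$. By convexity, $p=p_0+\frac{t}{2c_1}(p_1-p_0)$ belongs to $Y$, and $(p-p_0)^Tz=t/2$. Thus the support function of the symmetric set $Y-Y$ is at least $t/2$ on the boundary of $K$. The support function of $K^\circ$ equals $1$ there, and the inclusion follows.

The Rogers-Shephard inequality [24] gives $|Y-Y|\le4^k|Y|$, so $t^k|K^\circ|\le8^k|Y|$. John's ellipsoid theorem gives $|K|\,|K^\circ|\ge1/C$. The integrand in (3.7) is therefore at most $Ct^{-k}|Y|^2$.

Now consider the smooth function

$$\Psi(\mu)=t\log\int\exp\big((\mu^Tp-F^*(p))/t\big)\,dp.$$

Its gradient is the mean of the probability density proportional to $e^{-G/t}$. Its Hessian is $V/t$, where $V$ is the covariance matrix of that density and is positive definite. Since $\int e^{-G/t}\ge|Y|/e$, the density is at most $e/|Y|$ everywhere. By Markov's inequality, at least half of its mass lies in the ellipsoid

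$$\{p:(p-\nabla\Psi)^TV^{-1}(p-\nabla\Psi)\le2k\}.$$

Hence $|Y|^2\le C\det V$, and the integrand in (3.7) is at most $C\det\nabla^2\Psi(\mu)$.

The map $\nabla\Psi$ is injective because $\Psi$ is strictly convex, and its values lie in the ball of radius $\Lambda$. By a change of variables, $\int\det\nabla^2\Psi$ is at most the volume of that ball. □

## 4 The algorithm

A *call at $\mu$ at level $t$* is an eigenvalue call for $H(\mu)$ with tolerance $\tau=t/(2(k+1)(k+2))$. From its output we form

$$u_0=0,\qquad u_j=-\sum_{l=1}^jQ(v_l),\quad j=1,\dots,k+1. \tag{4.1}$$

By (1.6) and (3.2), $u_j$ is a $j\tau$-minorant of $f_j$ at $\mu$. We also compute $0$-minorants $u_\pi$ and $u_r$ of the explicit functions $\pi$ and $r$. The sum of all these vectors is a $(t/4)$-minorant of $F$ at $\mu$.

### 4.1 Constructing a cell

Let $\alpha=8(k+1)$. All ellipsoids in $Z$ will be centered at the origin. A *cell at level $t$* consists of a center $\mu$, the output of a call at $\mu$ at level $t$, and an ellipsoid $E$ with

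$$E\subset K_t(\mu)\subset\alpha E. \tag{4.2}$$

Its *core* is $\mu+\frac18E$. We find $E$ by the usual ellipsoidal rounding procedure [18], adapted to inexact function values.

**Algorithm 1 (Constructing a cell)** *Given $\mu$, $t$, and an ellipsoid $S\supset K_t(\mu)$. Let $\|\cdot\|_S$ be the norm whose unit ball is $S$.*

**Step 1** *Make a call at $\mu$ at level $t$, obtaining a $(t/4)$-minorant $u$ of $F$.*

**Step 2** *Take a basis of $Z$ that is orthonormal for $\|\cdot\|_S$, and divide it by $4\sqrt{k+1}$. For each resulting vector $z$, make calls at $\mu\pm z$ at level $t$, obtaining $(t/4)$-minorants $u_\pm$ of $F$, and form*

$$\ell_z(x)=u_+^T(\mu+x)+u_-^T(\mu-x)-2u^T\mu-t/2.$$

**Step 3** *If $\ell_z(z)\le t$ for all $k$ vectors $z$, return $E=S/\alpha$.*

**Step 4** *Otherwise take $z$ with $\ell_z(z)>t$, and let $c$ be the gradient of $\ell_z$. Replace $S$ by*

$$\{x\in Z:k\|x\|_S^2+(c^Tx/c^Tz)^2\le k+1\}$$

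*and go to Step 2.*

**Lemma 4.1** *Algorithm 1 returns a cell after at most $1+\log_2(|S|/|K_t(\mu)|)$ passes through Step 2, where $S$ is the initial ellipsoid.*

**Proof:** Write $K=K_t(\mu)$. The definition of a minorant gives $\ell_z\le D_\mu$ on $Z$ and $\ell_z(z)\ge D_\mu(z)-t$.

In Step 4, every $x\in K$ satisfies $\ell_z(x)\le t<\ell_z(z)$. By symmetry $|c^Tx|<c^Tz$, so the new ellipsoid still contains $K$. In coordinates where $S$ is the unit ball, this slab has half-width at most $1/(4\sqrt{k+1})$. The volume is therefore multiplied by at most $(1+1/k)^{(k-1)/2}/4<1/2$. This bounds the number of passes.

At termination $D_\mu(z)\le2t$, and so $\pm z/2\in K$, for each of the $k$ vectors $z$. The convex hull of these points contains $S/(8\sqrt{k(k+1)})$, and hence $S/\alpha$. □

### 4.2 Refining and discarding cells

For a cell at level $t$, we use the call at its center to define

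$$p_j=u_{j-1}-u_j-u_\pi=Q(v_j)-u_\pi,\qquad j=1,\dots,k+1. \tag{4.3}$$

The vector $p_j$ predicts the objective value and the right-hand side for which $v_j$ would be stationary. We *keep* the cell if there exist $j$ and $\gamma\in\mathbf R$ such that $e=(\gamma,a_1,\dots,a_k)^T-p_j$ satisfies

$$\max_{z\in E}|e^Tz|\le45t\qquad\text{and}\qquad|e^T\mu|\le46\sqrt t. \tag{4.4}$$

For each $j$, these are two quadratic inequalities in the single unknown $\gamma$.

**Algorithm 2 (Solving $\mathcal S(a)$ to accuracy $\varepsilon$)** *Set $\eta=\varepsilon/7$. Let $L$ be the least integer with $L\ge13$ and $(6L+5)2^{-L}\le\eta$. Set $t_*=2^{-L}$ and $t=1$.*

**Step 1** *Construct a cell at level $1$ at each point of a fixed $1/(16\alpha\Lambda)$-net in $\Delta$, starting Algorithm 1 from the unit ball.*

**Step 2** *If $t=t_*$, go to Step 5. Otherwise apply the test (4.4) to the cells at level $t$.*

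**Step 3** *For each kept cell $(\mu,E)$, choose at most $C$ points $\nu$ in its core such that the sets $\nu+E/(512\alpha)$ cover the core. Process all these points in turn. Skip $\nu$ if $\nu\in\mu'+\frac1{16}E'$ for a cell $(\mu',E')$ already constructed at level $t/2$. Otherwise construct a cell at $\nu$ at level $t/2$, starting from $S=4\alpha E$.*

**Step 4** *Set $t:=t/2$ and go to Step 2.*

**Step 5** *Let the columns of $W$ be an orthonormal basis of the span $U$ of all vectors returned by the calls. Choose rational symmetric matrices $\tilde M_i$ with $\|\tilde M_i-W^TM_iW\|\le\eta$, and rational numbers $\tilde a_i\in[a_i+2\eta,a_i+3\eta]$. Use Theorem 1.1 to solve, to accuracy $\eta$,*

$$\text{minimize}\quad\xi^T\tilde M_0\xi\quad\text{subject to}\quad\xi^T\tilde M_i\xi\le\tilde a_i\ \ (1\le i\le k),\quad 1\le\|\xi\|^2\le1. \tag{4.5}$$

*If infeasibility is reported, report it. Otherwise return $W\xi/\|\xi\|$.*

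The points in Step 3 can be taken as an affine image of one fixed net in the unit ball.

**Lemma 4.2** *Algorithm 2 is well defined and has the following properties.*

1. *All centers have norm less than $3/2$, and all calls are made at points of norm at most $C$. There are at most $C$ calls at level $1$, and at most $C$ calls at level $t/2$ for each cell kept at level $t$.*
2. *The cores at level $1$ cover $\Delta$. The cores at level $t/2$ cover the cores of the cells kept at level $t$.*
3. *Let $\beta=1/(272\alpha)$. At each level $t<1$, the sets $\mu+\beta K_t(\mu)$ belonging to different cells are disjoint.*

**Proof:** At level $1$, Lemma 3.1(1) places $K_1(\mu)$ between the balls of radii $1/(2\Lambda)$ and $1$. This bounds the number of calls, and shows that each core contains the ball of radius $1/(16\alpha\Lambda)$ about its center.

For a point $\nu$ in Step 3, parts 1 and 2 of Lemma 3.1 give

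$$\tfrac18E\subset K_{t/2}(\nu)\subset4\alpha E. \tag{4.6}$$

So the starting ellipsoid is valid, and Algorithm 1 makes at most $C$ passes. A new center is within $\sqrt t/8$ of the center from which it arose, and $1+\frac18\sum_{l\ge0}2^{-l/2}<3/2$. Each new ellipsoid in Algorithm 1 lies within $\sqrt2$ times the previous one, so the points of all calls are bounded. This proves part 1.

Whether or not it is skipped, $\nu$ ends up in $\mu'+\frac1{16}E'$ for some cell at level $t/2$. Then $K_{t/2}(\nu)\subset4\alpha E'$, and (4.6) gives $E\subset32\alpha E'$. Hence $\nu+E/(512\alpha)\subset\mu'+\frac18E'$, which proves part 2.

Suppose that the sets in part 3 for a cell $(\mu,E)$ and a later cell $(\mu',E')$ share a point $\xi$. Then $K_t(\mu')\subset4K_t(\xi)\subset16K_t(\mu)$. It follows that $\mu'-\mu\in17\beta K_t(\mu)\subset\frac1{16}E$. But then $\mu'$ would have been skipped. □

### 4.3 Global optimality

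An optimal vector need not be close to $U$, since its eigenvalue may belong to a large cluster. We therefore move the solution into $U$ by a gradually increasing penalty. The main point is that the test (4.4) retains a multiplier of each penalized problem, although these problems are unknown when the test is made.

**Theorem 4.1** *Let $a\in[0,1]^k$. If $\mathcal S(a)$ is feasible with optimal value $a_0$, then $U$ contains a unit vector $\hat y$ with*

$$Q_i(\hat y)\le a_i+\eta,\qquad i=0,\dots,k. \tag{4.7}$$

*Whether or not $\mathcal S(a)$ is feasible, Algorithm 2 solves it to accuracy $\varepsilon$.*

**Proof:** Assume first that $\mathcal S(a)$ is feasible. Let $\bar a=(a_0,\dots,a_k)^T$, and let $P$ be the orthogonal projector onto $U^\perp$. For $s\ge0$ define

$$w(s)=\min_{\|y\|=1}\Big\{\max_{0\le i\le k}\,(Q_i(y)-a_i)+s\|Py\|^2\Big\}. \tag{4.8}$$

Since $a_0$ is the optimal value, $w(0)=0$. Consequently $0\le w(s)\le s$. We claim that

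$$w(s)\le\sqrt{t_*}\quad\Longrightarrow\quad s\|Py\|^2\le3t_*\ \text{ for some minimizer }y\text{ in (4.8)}. \tag{4.9}$$

Apply Lemma 2.2 to $G_i=M_i-a_iI+sP$, obtaining $y$ and $\nu\in\Delta$. For some $j\le k+1$, there are orthonormal eigenvectors $x_1,\dots,x_j$ for the $j$ smallest eigenvalues of $H(\nu)+sP$, in increasing order, with $x_j=y$. For $0\le i\le j$ put

$$u_i'=-\sum_{l=1}^i\big(Q(x_l)+s\|Px_l\|^2\mathbf 1\big).$$

By (3.2),

$$u_i'^T\xi\le f_i(\xi)-s\sum_{l=1}^i\|Px_l\|^2\qquad\text{for all }\xi\in\Pi. \tag{4.10}$$

The slack vector $c=\bar a+w(s)\mathbf 1-Q(y)-s\|Py\|^2\mathbf 1$ has entries in $[0,4]$, and $c^T\nu=0$. Hence $u_\pi'=-c$ is a $0$-minorant of $\pi$ at $\nu$, and

$$\bar a+w(s)\mathbf 1=u_{j-1}'-u_j'-u_\pi'. \tag{4.11}$$

Suppose that $\nu$ lies in the core of a cell $(\mu,E)$ at level $t$. The vectors $v_l$ returned at its center belong to $U$, so $Pv_l=0$. Fan's principle for the matrix $H(\nu)+sP$, followed by (3.5), gives

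$$u_i'^T\nu\ge-\sum_{l=1}^iv_l^T(H(\nu)+sP)v_l=u_i^T\nu\ge f_i(\nu)-3t. \tag{4.12}$$

By (4.10) and (4.12), $u_i'$ is a $3t$-minorant of $f_i$ at $\nu$. We compare the three terms of (4.11) with those of (4.3) by means of (3.6), and obtain

$$|(\bar a+w(s)\mathbf 1-p_j)^T\xi|\le45t\qquad\text{for }\xi\in\mu+K_t(\mu).$$

Taking $\xi=\mu\pm z$ and using $\mathbf 1^Tz=0$ gives $|(\bar a-p_j)^Tz|\le45t$ for $z\in E$. Taking $\xi=\mu$ gives $|(\bar a-p_j)^T\mu|\le45t+w(s)\le46\sqrt t$. So the cell passes the test (4.4) with $\gamma=a_0$.

By Lemma 4.2(2) and induction, $\nu$ lies in a core at every level, including $t_*$. At that level, (4.10) and (4.12) with $i=j$ give $s\|Py\|^2\le3t_*$. This proves (4.9).

Using the minimizer in (4.9) as a trial point, we see that $w(s)\le\sqrt{t_*}$ implies $w(2s)\le w(s)+3t_*$. Since $L\ge13$, we have $(6L+1)t_*\le\sqrt{t_*}$. Starting from $w(t_*)\le t_*$ and doubling $2L$ times, we conclude that

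$$w(1/t_*)\le(6L+1)t_*.$$

By (4.9), some minimizer $y$ for $s=1/t_*$ has $\|Py\|\le\sqrt3\,t_*$. Let $\hat y$ be its normalized projection onto $U$. The matrix $\hat y\hat y^T-yy^T$ has trace norm $2\|Py\|$, so $|Q_i(\hat y)-Q_i(y)|\le4t_*$. Hence $Q_i(\hat y)\le a_i+(6L+5)t_*$, which gives (4.7).

It follows that $W^T\hat y$ is feasible for (4.5), with value at most $a_0+2\eta$. Thus infeasibility is reported only if $\mathcal S(a)$ is infeasible. Any returned $\xi$ satisfies $|\|\xi\|^2-1|\le\eta$ and $\xi^T\tilde M_i\xi\le a_i+4\eta$ for $i\ge1$. The latter also holds for $i=0$ when $\mathcal S(a)$ is feasible. Normalizing $\xi$ changes each value by at most $\eta\|\tilde M_i\|\le2\eta$, and undoing the rounding changes it by at most $\eta$. The total error is at most $7\eta=\varepsilon$. □

## 5 Computational work

### 5.1 The number of eigenvalue calls

**Theorem 5.1** *For each level $t$ there is a function $N_t(a)$ such that Algorithm 2 keeps at most $N_t(a)$ cells at that level, whichever vectors satisfying (1.6) are returned, and*

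$$\int_{[0,1]^k}N_t(a)\,da\le C.$$

**Proof:** At level $1$ there are at most $C$ cells, so let $t<1$. At almost every $\nu\in\Pi$, the functions $f_j$ and $\pi$ are differentiable and have unique $0$-minorants. Let $p_j(\nu)$ be the vector $u_{j-1}-u_j-u_\pi$ formed from these. For $\|\nu\|\le2$ define

$$R(\nu)=\{e\in\mathbf R^{k+1}:\ |e^Tz|\le t\text{ for all }z\in K_t(\nu),\ \ |e^T\nu|\le\sqrt t\,\},$$

$$X(\nu)=\bigcup_{j=1}^{k+1}\operatorname{pr}\big(p_j(\nu)+200\alpha R(\nu)\big),$$

where $\operatorname{pr}$ deletes the coordinate with index $0$. These sets depend neither on $a$ nor on the run of the algorithm.

We first bound $|X(\nu)|$. Splitting $e$ into its components in $Z$ and along $\mathbf 1$ gives

$$|R(\nu)|=2\sqrt{(k+1)t}\;t^k|K_t(\nu)^\circ|.$$

By Lemma 3.1(1), $R(\nu)$ contains the points $\pm(\sqrt t/2,0,\dots,0)^T$. The length of its chords in this direction is a concave function on $\operatorname{pr}R(\nu)$, with maximum at least $\sqrt t$. Comparison with a cone gives $|R(\nu)|\ge\sqrt t\,|\operatorname{pr}R(\nu)|/(k+1)$. Therefore

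$$|X(\nu)|\le Ct^k|K_t(\nu)^\circ|. \tag{5.1}$$

Next let $(\mu,E)$ be a kept cell, with $j$, $\gamma$ and $e$ as in (4.4). Let $\nu\in\mu+\beta K_t(\mu)$ be a point of differentiability. Then $\|\nu\|\le2$. By (3.6) with $t'=0$,

$$|(p_j-p_j(\nu))^T\xi|\le18t\qquad\text{for }\xi\in\mu+K_t(\mu).$$

By symmetry, the same bound holds with $\xi$ replaced by any $z\in K_t(\mu)$. Put $e'=e+p_j-p_j(\nu)$. Since $K_t(\nu)\subset4K_t(\mu)\subset4\alpha E$ and $\nu-\mu\in E$, we obtain

$$|e'^Tz|\le(180\alpha+72)t\ \text{ for }z\in K_t(\nu),\qquad|e'^T\nu|\le46\sqrt t+45t+18t.$$

Thus $e'\in200\alpha R(\nu)$, and so $a\in X(\nu)$.

Now define

$$N_t(a)=\Big(\frac4\beta\Big)^k\int_{\nu\in\Pi,\ \|\nu\|\le2,\ a\in X(\nu)}\frac{d\nu}{|K_t(\nu)|}.$$

For each kept cell, almost all of $\mu+\beta K_t(\mu)$ lies in the region of integration. On this set $|K_t(\nu)|\le4^k|K_t(\mu)|$, so it contributes at least $1$ to $N_t(a)$. These sets are disjoint by Lemma 4.2(3). Hence at most $N_t(a)$ cells are kept. Finally, Fubini's theorem, (5.1) and Lemma 3.2 give

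$$\int N_t(a)\,da\le\Big(\frac4\beta\Big)^k\int_{\nu\in\Pi,\ \|\nu\|\le2}\frac{|X(\nu)|}{|K_t(\nu)|}\,d\nu\le C.\qquad\square$$

**Proof of Theorem 1.2, parts 1 and 2:** We take $J=\{1\}$ and run Algorithm 2 to accuracy $\varepsilon/12$. The result is correct by Lemma 2.1 and Theorem 4.1. The density of $a$ is at most $C\rho$, and $\rho\ge1$. By Theorem 5.1 and Lemma 4.2(1), the expected number of calls at each level is at most $C\rho$. There are $L+1\le C\log(1/\varepsilon)$ levels, which proves part 1.

We have $\dim U\le(k+1)T$. Forming the vectors (4.1) and the matrices $W$ and $W^TM_iW$ takes at most $CT$ products with the $M_i$ and $CnT^2$ further operations. A product with $M_i$ is one Hessian-vector product and $O(n)$ operations. Handling the cells takes at most $CT^2$ operations. Problem (4.5) has at most $(k+1)T$ variables, and its coefficients can be chosen with $O(\log(T/\varepsilon))$ bits. Part 2 now follows from Theorem 1.1. □

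**Proof of Theorem 1.3:** We take $k=2$, $J=\{1,2\}$, and

$$q_0=\frac{q+2\Gamma}{4\Gamma},\qquad q_1(d)=\frac{\|d\|^2}{2\delta_0^2},\qquad q_2(d)=\frac{\|A^Td+h\|^2}{2\theta_0^2}.$$

The right-hand side $b=(\delta^2/(2\delta_0^2),\theta^2/(2\theta_0^2))$ lies in $[1/2,1]^2$ and has density at most $4/\sigma^2$.

Condition (A1) is clear. The forms $Q_1$ and $Q_2$ are non-negative, so they satisfy (A2). The choice of $\Gamma$ gives $|q(d)|\le\Gamma(1+q_1(d))$ for all $d$. This yields (A2) for $Q_0$, and also (A3).

Lemma 2.1 and Theorems 4.1 and 5.1 use only these conditions. So the problem is solved to accuracy $\varepsilon/4$ with an expected number of calls at most $C\sigma^{-2}\log(1/\varepsilon)$. Since $b_1,b_2\ge1/2$, this accuracy implies the three stated inequalities. □

### 5.2 The number of Hessian-vector products

We use a standard gap-free estimate for block Krylov methods (compare [23]). We give the argument for the form that we need.

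**Lemma 5.1** *Let $H$ be symmetric of order $N>k$ with $\|H\|\le c$, where $c\ge1$, and let $0<\tau,\omega\le1/2$. Let $\Omega$ be an $N\times(k+1)$ standard Gaussian matrix. If $l\ge C\sqrt{c/\tau}\,\log(cN/(\tau\omega))$, then with probability at least $1-\omega$ the $k+1$ lowest Ritz vectors of $H$ in the span of $\Omega,H\Omega,\dots,H^l\Omega$ satisfy (1.6).*

**Proof:** Work in an ordered eigenbasis of $H$. Let $\Omega_1$ consist of the first $k+1$ rows of $\Omega$, and $\Omega_2$ of the others. With probability at least $1-\omega$, we have both $\|\Omega_1^{-1}\|\le C/\omega$ and $\|\Omega_2\|^2\le CN/\omega$. Then $\|\Omega_2\Omega_1^{-1}\|\le R\equiv CN/\omega^2$.

Fix $j\le k+1$. The range of $\Omega$ contains the $j$-dimensional space of vectors $x=(\xi,\Omega_2\Omega_1^{-1}\xi)$ with $\xi$ supported on its first $j$ coordinates. Let $p$ be the Chebyshev polynomial of degree $l$ for the interval $[\lambda_j+\tau/2,\lambda_j+\tau/2+2c]$. Then $|p|\le1$ on this interval, and $|p|\ge\Theta\equiv\frac12(1+\sqrt{\tau/c})^l$ on $(-\infty,\lambda_j]$.

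The vector $p(H)x$ has norm at least $\Theta\|\xi\|$. Its component for the eigenvalues above $\lambda_j+\tau/2$ has norm at most $R\|\xi\|$. Its Rayleigh quotient is therefore at most $\lambda_j+\tau/2+2cR^2/\Theta^2\le\lambda_j+\tau$. The Courant-Fischer theorem gives the same bound for the $j$-th Ritz value. □

**Proof of Theorem 1.2, part 3:** By Lemma 4.2(1), a run in which all calls are answered correctly makes at most $T_{\max}=C^{L+1}$ calls, all at points of norm at most $C$. We abandon any run that would violate these bounds. Note that $\log T_{\max}\le C\log(1/\varepsilon)$.

We answer each call by Lemma 5.1, with a new matrix $\Omega$ and $\omega=\varepsilon/T_{\max}^2$. A call at level $t$ then takes at most $Ct^{-1/2}\log(n/\varepsilon)$ products. For each $b$, the probability that some call fails is at most $\varepsilon/T_{\max}$. Runs with a failure thus contribute at most $Ct_*^{-1/2}\log(n/\varepsilon)$ to the expected cost.

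Theorem 5.1 applies to all other runs. They contribute at most

$$C\rho\sum_{l=0}^L2^{l/2}\log(n/\varepsilon)\le C\rho\,2^{L/2}\log(n/\varepsilon).$$

The choice of $L$ gives $2^L\le C\varepsilon^{-1}\log(1/\varepsilon)$, and the bound follows. □

### 5.3 Exact feasibility

For most right-hand sides, the constraint violation can be removed by tightening the constraints slightly.

**Corollary 5.1** *In the setting of Theorem 1.2, let $0<\varepsilon'\le\varepsilon/2$, and solve the problem with right-hand side $b-\varepsilon'\mathbf 1$ to accuracy $\varepsilon'$. Except for a set of $b$ of probability at most $5k\rho\varepsilon'/\varepsilon$, the result is either a correct report that (1.4) is infeasible, or an exactly feasible point of (1.4) whose value is within $\varepsilon$ of the optimum.*

**Proof:** Let $v(b)\in[0,1]$ be the optimal value if (1.4) is feasible, and let $v(b)=2$ otherwise. The function $v$ is non-increasing. The probability that some $b_i<\varepsilon'$ is at most $k\rho\varepsilon'$. Moreover,

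$$\int_{[\varepsilon',1]^k}\big(v(b-\varepsilon'\mathbf 1)-v(b)\big)\,db\le2\,\big|[0,1-\varepsilon']^k\setminus[\varepsilon',1]^k\big|\le2k\varepsilon'.$$

So the integrand exceeds $\varepsilon/2$ with probability at most $4k\rho\varepsilon'/\varepsilon$. Outside these two events, the two problems are either both infeasible, or both feasible with optimal values within $\varepsilon/2$. Any returned point satisfies the original constraints, and the assertion follows. □

## 6 Concluding remarks

The monotone equation of [29] is not available for a general symmetric matrix $B$. We have shown that a short search over the multipliers is still possible, on average over the radii, if one follows the $k+1$ lowest eigenvalues and keeps their vectors. For any fixed number of constraints and any fixed density bound, the expected number of Hessian-vector products is then within logarithmic factors of the worst-case number for an ordinary trust-region subproblem.

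The cost bounds do not cover each prescribed right-hand side, and they average over the trust-region radius as well as the other bounds. In a trust-region method that tolerates small relative changes in its radii, Theorem 1.3 lets the method supply this randomness itself. We have not determined whether averaging over $\theta$ alone suffices, or whether the linear dependence on $\rho$ can be improved.

Our constants are large and grow rapidly with $k$. The analysis assumes exact arithmetic, and no numerical tests have been made. A practical implementation would need sharper tests for discarding cells and a specialized solver for the small problem (4.5).
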